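\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cut}{\operatorname{cut}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}{Observation}

\begin{document}
\title{Repeated Multi-Commodity Flows Over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether fractional multi-commodity flows in discrete time have a repeated structure. If storage at nodes is allowed, every flow over time can be made constant outside its first and last $L$ steps, at an additive loss of $O(1/\sqrt L)$ in value and without sending more of any commodity through any arc. It follows that the maximum value for time horizon $\theta$ is $\nu\theta-\gamma+O(1/\sqrt\theta)$. The constants depend only on the network. Both bounds are tight for two commodities, and both fail without storage. Whether the loss can be avoided altogether is undecidable, even for acyclic two-commodity networks with unit capacities and transit times in $\{0,1\}$. For these networks it is also undecidable whether earliest arrival flows exist for all time horizons.
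\end{abstract}

\section{Introduction}

Flows over time model traffic, production and communication systems in which travel takes time; see~\cite{Sku} for an introduction. A plan for such a system may cover a very long period. One would like it to consist of a short start-up phase, a steady state, and a short shut-down phase. This paper determines to what extent such plans are optimal when several commodities share a network.

\paragraph{Flows Over Time with One Commodity.}
Ford and Fulkerson~\cite{FF} obtain a maximum flow over time by sending flow at constant rates along the paths of a static flow. With arc costs, such flows are no longer optimal. The problem becomes NP-hard~\cite{KW}, and it is PP-hard even in a fixed graph~\cite{Kam}. Nevertheless, Schl\"oter and Weismantel~\cite{SW} show that for every large time horizon some maximum flow of minimum cost is \emph{repeated}: it is constant except during a number of initial and final steps that does not depend on the horizon. Their theorem is the starting point of this paper, although our proofs do not use it. For an infinite horizon and average costs, stationary optima were studied by Orlin~\cite{Orl}.

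\paragraph{Multi-Commodity Flows Over Time.}
A \emph{network} $\N$ consists of a directed graph $(V,A)$, possibly with parallel arcs, capacities $u\in\Z_{>0}^A$, transit times $\tau\in\Z_{\ge0}^A$, and a source $s_i^+$ and a sink $s_i^-$ for each commodity $i=1,\dots,k$. No arc enters a source or leaves a sink.

A \emph{flow over time} $f=(f_1,\dots,f_\theta)$ with time horizon $\theta$ specifies the real amount $f_t^i(a)\ge0$ of commodity $i$ that enters arc $a$ in step $t$. We require $\sum_i f_t^i(a)\le u(a)$, and $f_t^i(a)=0$ if $t+\tau(a)>\theta$. For $v\notin\{s_i^+,s_i^-\}$, the \emph{stock}
\[
 e_t^i(v):=\sum_{a\in\delta^-(v)}\ \sum_{j\le t-\tau(a)}f_j^i(a)-\sum_{a\in\delta^+(v)}\ \sum_{j\le t}f_j^i(a)
\]
must be nonnegative, and zero for $t=\theta$. The flow is \emph{without storage} if all stocks are zero. \emph{Storage is allowed unless we say otherwise.}

The \emph{load} of commodity $i$ on arc $a$ is $\ell_f^i(a):=\sum_tf_t^i(a)$. The amount of commodity $i$ that reaches $s_i^-$ is denoted by $|f^i|$, and the \emph{value} of $f$ is $\sum_i|f^i|$. We write $\Val(\theta)$ for the maximum value and $\Val^0(\theta)$ for the maximum value without storage. A flow is \emph{$L$-repeated} if the arc values $f_t$ and the stocks $e_t$ do not depend on $t$ for $L<t\le\theta-L$.

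Multi-commodity flows over time are NP-hard to compute~\cite{HHS}. Fleischer and Skutella~\cite{FS} give an approximation scheme that uses storage and extends the horizon by a factor $1+\eps$. Storage can shorten the horizon needed by a factor arbitrarily close to two~\cite{GS}. For a fixed network, repeating an optimal static flow is optimal up to an additive constant. We are not aware of an earlier structural result that closes this gap.

\paragraph{Our Contribution.}
Our first theorem says that every flow over time, optimal or not, can be replaced by a repeated one that is almost as good.

\begin{theorem}\label{thm:repeat}
For every network there is a constant $K$ with the following property. For every integer $L\ge K$ and every flow over time $f$ there is an $L$-repeated flow over time $g$, with storage and with the same time horizon, such that
\[
 \ell_g^i(a)\le\ell_f^i(a)\qquad\text{and}\qquad |g^i|\ge|f^i|-K/\sqrt L
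\]
for all commodities $i$ and all arcs $a$.
\end{theorem}

The error is additive and independent of $\theta$, while the values themselves may grow linearly in $\theta$. Since no load increases, $g$ costs no more than $f$ for all nonnegative arc costs at once. In particular, every feasible minimum-cost problem with given demands and nonnegative costs has an $L$-repeated solution of at most the optimal cost that misses each demand by at most $K/\sqrt L$. The $L$-repeated flows form a polytope with $O(L)$ variables. So in a fixed network, a linear program of size $O(\eps^{-2})$ yields additive error $\eps$ for any horizon. We do not claim that $K$ is polynomial in the size of the network.

The theorem also determines how the optimum grows. Given rewards $p_i\ge0$ and costs $c^i(a)\ge0$, the \emph{profit} of $f$ is $\sum_ip_i|f^i|-\sum_{i,a}c^i(a)\ell^i_f(a)$. Let $\OPT(\theta)$ be the maximum profit and let $\nu$ be the maximum profit of a static flow. For unit rewards and zero costs, $\OPT=\Val$.

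\begin{theorem}\label{thm:value}
For every network with nonnegative rewards and costs, and with storage allowed, there is a constant $\gamma$ such that $\OPT(\theta)=\nu\theta-\gamma+O(1/\sqrt\theta)$.
\end{theorem}

Call a network \emph{elementary} if it is acyclic and has two commodities, unit capacities, and transit times in $\{0,1\}$. All our negative results hold for elementary networks without costs. The square roots above cannot be improved, and storage is needed.

\begin{theorem}\label{thm:tight}
\begin{enumerate}[label=(\alph*)]
\item There is an elementary network with $\Val(\theta)=\nu\theta-\gamma-\Theta(1/\sqrt\theta)$. For suitable constants $c,K>0$ and all $L\ge1$ and $\theta\ge KL$, every $L$-repeated flow in this network has value at most $\Val(\theta)-c/\sqrt L$.
\item There is an elementary network in which $\Val^0(\theta)-\nu\theta$ does not converge. For some $c>0$ and all odd $\theta$, every flow without storage that has $f_t=f_{t+1}$ for some $t$ has value at most $\Val^0(\theta)-c$.
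\end{enumerate}
\end{theorem}

One might still hope to characterize the networks that have exactly optimal repeated flows, as in~\cite{FF,SW}. There is no effective characterization.

\begin{theorem}\label{thm:undec}
From a two-counter machine one can compute an elementary network such that the following holds, both with and without storage.
\begin{enumerate}[label=(\alph*)]
\item If the machine halts, there is an $L$ such that for every $\theta$ some maximum flow over time is $L$-repeated.
\item If it does not halt, then for every $\theta$ and every maximum flow over time $f$, the vectors $f_1,\dots,f_\theta$ are pairwise distinct.
\end{enumerate}
Hence it is undecidable whether an $L$ as in (a) exists. Over the networks for which it exists, the least such $L$ has no computable upper bound.
\end{theorem}

The same construction applies to three classical properties of single-commodity flows. A flow with horizon $\theta$ is an \emph{earliest arrival flow} if, for every $\theta'\le\theta$, the total amount it delivers by step $\theta'$ equals the maximum value for horizon $\theta'$. Such flows always exist for one source and one sink~\cite{Gal59}. For several sinks with demands, deciding their existence is NP-hard~\cite{Sch}.

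\begin{theorem}\label{thm:three}
The following questions about a given elementary network are undecidable.
\begin{enumerate}[label=(\alph*)]
\item Is the maximum value for every $\theta$ equal to the value of a maximum single-commodity flow over time from $\{s_1^+,s_2^+\}$ to $\{s_1^-,s_2^-\}$?
\item Is there an earliest arrival flow for every $\theta$?
\item Is $\Val(\theta)=\Val^0(\theta)$ for every $\theta$?
\end{enumerate}
Questions (a) and (b) are undecidable both with and without storage.
\end{theorem}

The cycle-cancelling arguments of~\cite{SW} are not available for several commodities. We use two other ingredients.
\begin{enumerate}
\item To prove Theorem~\ref{thm:repeat} we reschedule the given flow. We fade it out over $R\approx\sqrt L$ steps, which causes shortages of order $1/R$ and leaves stocks of order $R$. A Splitting Lemma extracts from the middle of the flow the small parts that bring these stocks to the required levels. Spreading them over about $L$ steps causes shortages of order $R/L$. A Repair Lemma then removes all shortages.
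\item For the other theorems we encode time-invariant linear systems, with their boundary conditions, as two-commodity flows. Storage cannot be used to cheat in this encoding. A counter machine is simulated by a system that contains a linear program, its dual, and a variable that keeps track of the duality gap.
\end{enumerate}

Several of these ideas have older roots. Comparing a long plan with its time average is standard in turnpike theory~\cite{Gal67,McK}. The Splitting Lemma is a form of conformal decomposition~\cite{Roc}. The encoding adapts the two-commodity gadgets of Even, Itai and Shamir~\cite{EIS} and Itai's reduction of linear programming to static two-commodity flow~\cite{Ita}; see also~\cite{DKZ}. Simulating machines by piecewise linear maps~\cite{SS,BBKPT} and computations by linear programs~\cite{DLR} is classical. Time-invariant linear systems are known in program analysis as linear-constraint loops~\cite{BGOW}. Their termination from \emph{all} real initial states is decidable~\cite{ZZG}. This does not conflict with our results, in which the empty network prescribes the start.

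\section{Preliminaries}\label{sec:prelim}

Constants hidden in $O(\cdot)$ depend only on the network, the rewards and the costs. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm.

\paragraph{Subdividing Arcs.}
For Theorems~\ref{thm:repeat} and~\ref{thm:value} we may assume that $\tau\in\{0,1\}^A$ and that arcs entering a sink have transit time zero. To see this, replace each arc $a$ by a path of $\tau(a)$ arcs of transit time $1$ followed by one arc of transit time $0$. All these arcs have capacity $u(a)$, and the first one carries the cost.

A flow in the old network gives a flow in the new one. Conversely, from a flow in the new network we keep the values on the first arc of each path. This only moves waiting from the new nodes to the head of $a$, so we get a flow in the old network with the same loads and values. An $L$-repeated flow becomes an $(L+\max_a\tau(a))$-repeated flow. We make this assumption until the end of Section~\ref{sec:analysis}.

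\paragraph{Flows and Approximate Flows.}
Let $X$ be the polytope of nonnegative vectors $x=(x^i(a))$ with $\sum_ix^i(a)\le u(a)$ for all $a$. Let $I$ be the set of pairs $(i,v)$ with $v\notin\{s_i^+,s_i^-\}$. Define linear maps $B,M$ into $\R^I$ by
\[
 (Bx)_{i,v}:=\sum_{a\in\delta^-(v)}x^i(a)-\sum_{a\in\delta^+(v)}x^i(a),\qquad
 (Mx)_{i,v}:=\sum_{a\in\delta^-(v):\,\tau(a)=1}x^i(a).
\]
With $\mu:=\sum_au(a)$ we have $\|Bx\|\le\mu$ and $0\le Mx\le\mu\one$ on $X$. A \emph{static flow} is an $x\in X$ with $Bx=0$.

The \emph{states} of a sequence $x_1,\dots,x_\theta\in X$ are $z_t:=\sum_{j\le t}Bx_j$. The state counts the flow that is stored at a node or travelling towards it, and the stock is $z_t-Mx_t$. Hence the sequence is a flow over time if and only if
\begin{equation}\label{eq:flow}
 z_\theta=0\qquad\text{and}\qquad z_t\ge Mx_t\quad\text{for all }t.
\end{equation}
Note that these conditions force $Mx_\theta=0$, so no flow arrives too late. For $\eta\ge0$ we call the sequence an \emph{$\eta$-flow} if $z_\theta=0$ and $z_t\ge Mx_t-\eta\one$ for all $t$. Loads and values of such sequences are defined as for flows. The following is immediate from~\eqref{eq:flow}.

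\begin{obs}\label{obs:delete}
Let $f$ be an $L$-repeated flow with $\theta\ge2L+2$. The common value of $f_t$ for $L<t\le\theta-L$ is a static flow. Deleting some of these steps gives a flow over time with a shorter horizon.
\end{obs}

\paragraph{Batches.}
A \emph{batch} is a pair $y=(n,\xi)$ with $n\ge0$ and $\xi\in nX$. It describes the loads $\xi(y):=\xi$ of a piece of a flow of \emph{duration} $n(y):=n$, with no information about when they are sent. The batches form a polyhedral cone. We write $By:=B\xi$, so $\|By\|\le\mu\,n(y)$. We write $y'\preceq y$ if both $y'$ and $y-y'$ are batches.

\section{The Splitting and Repair Lemma}

A vector lies \emph{between} two others if each of its coordinates lies in the closed interval spanned by the corresponding coordinates of the two.

\begin{lemma}[Splitting Lemma]\label{lem:split}
There is a constant $\kappa$ such that for every batch $y$ and every $r\in\R^I$ between $0$ and $By$ there is a batch $y'\preceq y$ with $n(y')\le\kappa\|r\|$ and with $By'$ between $r$ and $By$.
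\end{lemma}

\begin{proof}
For each $\sigma\in\{-1,1\}^I$, the batches $y$ with $\sigma_p(By)_p\ge0$ for all $p\in I$ form a polyhedral cone. Fix a finite set of generators for each of these cones. Let $\kappa_0$ bound $n(g)/|(Bg)_p|$ for all generators $g$ and all $p$ with $(Bg)_p\neq0$.

Write $y=\sum_g\alpha_gg$ with $\alpha_g\ge0$, using the generators of one cone that contains $y$. Put $\beta_p:=r_p/(By)_p\in[0,1]$, with $\beta_p:=0$ if $(By)_p=0$. Let $\beta(g)$ be the largest $\beta_p$ with $(Bg)_p\ne0$, or zero if $Bg=0$. Set $y':=\sum_g\beta(g)\alpha_gg$. Then $y'\preceq y$.

For fixed $p$ the numbers $(Bg)_p$ do not have opposite signs. So $(By')_p$ lies between $\beta_p(By)_p=r_p$ and $(By)_p$. For the same reason,
\[
 n(y')\le\sum_{p\in I}\beta_p\sum_{g:(Bg)_p\ne0}\alpha_gn(g)\le\kappa_0\sum_{p\in I}\beta_p|(By)_p|\le\kappa_0|I|\,\|r\|.\qedhere
\]
\end{proof}

The next lemma is where storage matters. We pay for the largest shortage of an approximate flow once, and not in every step.

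\begin{lemma}[Repair Lemma]\label{lem:repair}
Let $x$ be an $\eta$-flow and $x^*$ a static flow with $x_t=x^*$ for $L<t\le\theta-L$. This range may be empty. Then there is an $(L+|V|)$-repeated flow over time $g$ with $g_t\le x_t$ for all $t$ and $|g^i|\ge|x^i|-|V|\eta$ for all $i$.
\end{lemma}

\begin{proof}
Call the steps $L<t\le\theta-L$ \emph{middle steps}. Cancel cycles in $x^*$ until every commodity has acyclic support, and use the new $x^*$ in all middle steps. The states and values do not change and $Mx_t$ does not increase, so $x$ remains an $\eta$-flow.

Fix a commodity $i$. The time-expanded network has nodes $v^t$ for $1\le t\le\theta+1$. For $t\le\theta$ it has an arc from $v^t$ to $w^{t+\tau(a)}$ for each $a=(v,w)$, and a holdover arc from $v^t$ to $v^{t+1}$ for each $(i,v)\in I$. Put $x_t^i(a)$ on the former and $(z_t-Mx_t)_{i,v}+\eta\ge0$ on the latter. This is a static flow in the time-expanded network. It starts at the copies of $s_i^+$ and at an extra supply of $\eta$ in each $v^1$ with $(i,v)\in I$. It ends at the copies of $s_i^-$ and in layer $\theta+1$.

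If there are middle steps, the holdover arcs of a node $v$ carry the same amount in all of them. Replace these arcs by one long arc from $v^{L+1}$ to $v^{\theta-L+1}$ carrying that amount.

Decompose the flow into paths and cycles. Delete all paths that start at an extra supply or end in layer $\theta+1$. What remains is commodity $i$ of a flow over time $g$ with $g_t\le x_t$. Its value has dropped by at most the total extra supply, which is at most $|V|\eta$.

The stocks of $g$ in the middle steps are the amounts left on the long arcs, so they are constant. Nodes in layers $L+2,\dots,\theta-L$ are entered and left only along the acyclic support of $x^*$. A path can use at most $|V|-1$ such arcs in a row. So a path that visits a layer $t$ with $L+|V|<t\le\theta-L-|V|$ reaches neither layer $L+1$ nor layer $\theta-L+1$. It therefore runs from the source to the sink and is not deleted. Hence $g_t=x^*$ for these $t$.
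\end{proof}

\section{Overview of the Construction}\label{sec:construction}

Let $L$ be larger than a suitable constant, and let $f$ be a flow over time with states $z_t$ and horizon $\theta>2L$. We construct an approximate flow that has the same loads as $f$ and is constant for $L<t\le\theta-L$. Put
\[
 R:=\lfloor\sqrt L\rfloor,\qquad J:=\{R+1,\dots,\theta-R\},\qquad y_t:=(1,f_t),
\]
and
\[
 \bar z:=\frac1{|J|}\sum_{j\in J}z_j,\qquad h:=\frac1{|J|}\sum_{j\in J}Mf_j .
\]
By~\eqref{eq:flow}, $\bar z\ge h$ and $0\le h\le\mu\one$. The vector $h$ is approximately the amount in transit in the steady state that we construct. So the state has to stay above $h$ whenever that steady state is running.

\paragraph{Step 1: Leaving and Rejoining the Flow.}
For each $T\in\{1,\dots,R\}$ we consider leaving $f$ after step $T$ and rejoining it after step $\theta-T$. The omitted batch $\sum_{T<t\le\theta-T}y_t$ is the sum of
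\[
 Y_T^-:=\frac1{|J|}\sum_{j\in J}\ \sum_{T<t\le j}y_t\qquad\text{and}\qquad
 Y_T^+:=\frac1{|J|}\sum_{j\in J}\ \sum_{j<t\le\theta-T}y_t .
\]
We have $BY_T^-=\bar z-z_T$ and $BY_T^+=z_{\theta-T}-\bar z$.

Apply the Splitting Lemma to $Y_T^-$ with $r=(h-z_T)^+$, and to $Y_T^+$ with $r=-(h-z_{\theta-T})^+$. Here $(\cdot)^+$ is the coordinatewise positive part. Both choices are admissible because $\bar z\ge h$. Both have norm at most $\mu$ because the states of $f$ are nonnegative. We obtain batches $P_T\preceq Y_T^-$ and $Q_T\preceq Y_T^+$ of duration at most $\kappa\mu$, and
\begin{equation}\label{eq:zeta}
 \zeta_T^-:=z_T+BP_T\ge h,\qquad \zeta_T^+:=z_{\theta-T}-BQ_T\ge h.
\end{equation}
Indeed, $\zeta_T^-$ lies between $\max\{z_T,h\}$ and $\bar z$, and $\zeta_T^+$ lies between $\max\{z_{\theta-T},h\}$ and $\bar z$. Let $\zeta^-$ and $\zeta^+$ be the averages of $\zeta_T^-$ and $\zeta_T^+$ over $T$.

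\paragraph{Step 2: Adjusting the Stocks.}
The part of $f$ not yet used is, on average, the batch
\[
 Y:=\frac1R\sum_{T=1}^R\bigl(Y_T^--P_T+Y_T^+-Q_T\bigr),\qquad\text{with}\quad BY=\zeta^+-\zeta^-.
\]
Since $z_0=z_\theta=0$, both $z_T$ and $z_{\theta-T}$ have norm at most $\mu R$. Thus $\|BY\|=O(R)$. The Splitting Lemma with $r=BY$ gives a batch $S\preceq Y$ with
\[
 BS=\zeta^+-\zeta^-\qquad\text{and}\qquad n(S)=O(R).
\]

\paragraph{Step 3: Scheduling.}
\emph{Plan $T$} sends $y_t$ in each step $t$ with $t\le T$ or $t>\theta-T$. In addition it sends $P_T$ in step $T+1$ and $Q_T$ in step $\theta-T+1$. Let $w_t$ be the average over $T$ of the batches that plan $T$ sends in step $t$, plus $S/(L-R-1)$ if $R+2\le t\le L$.

Let $\delta\ge0$ be minimal with $n(w_t)\le1+\delta$ for all $t$, and put $w_t':=w_t/(1+\delta)$. Everything that is still unscheduled is spread evenly over the remaining time:
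\[
 Z:=\sum_ty_t-\sum_tw_t',\qquad x^*:=\frac{\xi(Z)}{n(Z)},\qquad x_t:=\xi(w_t')+\bigl(1-n(w_t')\bigr)x^*.
\]

\section{Analysis of the Construction}\label{sec:analysis}

Let $\lambda_t$ be the fraction of those $T\in\{1,\dots,R\}$ for which $t\le T$ or $t>\theta-T$. In any one step, at most one plan sends its batch $P_T$ and at most one sends its batch $Q_T$. Also $n(S)/(L-R-1)=O(R/L)=O(1/R)$. Hence
\begin{equation}\label{eq:w}
 w_t=\lambda_ty_t+(\text{a batch of duration }O(1/R)),\qquad \delta=O(1/R),\qquad\sum_tn(w_t)=O(R).
\end{equation}

\begin{lemma}\label{lem:loads}
The vector $x^*$ is a static flow with $\|Mx^*-h\|=O(1/R)$. All $x_t$ lie in $X$, we have $x_t=x^*$ for $L<t\le\theta-L$, and $\sum_tx_t=\sum_tf_t$.
\end{lemma}

\begin{proof}
By construction $\sum_tw_t=\sum_ty_t-(Y-S)$. Since $z_\theta=0$ and $B(Y-S)=0$, we get $\sum_tBw_t=0$. Therefore
\[
 Z=(Y-S)+\frac{\delta}{1+\delta}\sum_tw_t
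\]
is a batch with $BZ=0$. By~\eqref{eq:w} its duration is $\theta-O(R)$, which is positive for large $L$. So $x^*$ is a static flow.

Both $Z$ and $\sum_{j\in J}y_j$ arise from $\sum_ty_t$ by removing a batch of duration $O(R)$. Their average flows $x^*$ and $\frac1{|J|}\sum_{j\in J}f_j$ thus differ by $O(R/\theta)$. This is $O(1/R)$ because $\theta>R^2$, which proves the estimate for $Mx^*$.

Each $x_t$ is a convex combination of points of $X$. For $L<t\le\theta-L$ we have $w_t=0$ and hence $x_t=x^*$. Finally, $\sum_t(1-n(w_t'))=n(Z)$ gives $\sum_tx_t=\sum_t\xi(w_t')+\xi(Z)=\sum_tf_t$.
\end{proof}

\begin{lemma}\label{lem:approx}
The sequence $x$ is an $O(1/R)$-flow.
\end{lemma}

\begin{proof}
Since $Bx^*=0$, the state of $x$ after step $t$ is $\hat z_t/(1+\delta)$, where $\hat z_t:=\sum_{j\le t}Bw_j$. We have seen that $\hat z_\theta=0$.

The state of plan $T$ after step $t$ is $z_t$ for $t\le T$. It is $\zeta_T^-$ for $T<t\le\theta-T$, and it is $z_t+\zeta_T^--\zeta_T^+$ for $t>\theta-T$. The batch $S$ is sent during steps $R+2,\dots,L$ and adds $\zeta^+-\zeta^-$ to the state. We distinguish three cases.
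\begin{itemize}
\item For $t\le R$, the vector $\hat z_t$ is the average over $T$ of $z_t$ (if $t\le T$) and $\zeta_T^-$ (otherwise).
\item For $R<t\le\theta-R$, it is a convex combination of $\zeta^-$ and $\zeta^+$, and $\lambda_t=0$.
\item For $t>\theta-R$, it is the average over $T$ of $z_t$ (if $t>\theta-T$) and $\zeta_T^+$ (otherwise).
\end{itemize}
In each case, \eqref{eq:flow} and \eqref{eq:zeta} give
\[
 \hat z_t\ge\lambda_tMf_t+(1-\lambda_t)h .
\]
By~\eqref{eq:w} and Lemma~\ref{lem:loads}, the right-hand side differs from $Mx_t$ by $O(1/R)$. It has norm at most $\mu$, so dividing it by $1+\delta$ changes it by $O(1/R)$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repeat}]
If $\theta\le2L$, take $g=f$. Otherwise, run the construction with $L-|V|$ in place of $L$ and apply the Repair Lemma to $x$. By Lemmas~\ref{lem:loads} and~\ref{lem:approx}, the resulting flow has the required properties. Undoing the subdivision of arcs shifts $L$ by a constant, which is absorbed by $K$.
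\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Put $\gamma(\theta):=\nu\theta-\OPT(\theta)$. Decompose an optimal static flow into paths, dropping cycles. Sending flow at the corresponding rate into each path $P$ during the first $\theta-\tau(P)$ steps shows that $\gamma(\theta)$ is bounded from above. We prove that
\begin{equation}\label{eq:cauchy}
 |\gamma(\theta)-\gamma(\theta')|=O(1/\sqrt\theta)\qquad\text{for all }\theta'\ge\theta,
\end{equation}
which implies the theorem. We may assume that $\theta$ is large. Let $L:=\lfloor\theta/3\rfloor$.

Apply Theorem~\ref{thm:repeat} to an optimal flow with horizon $\theta'$. Since rewards and costs are nonnegative, this loses profit $O(1/\sqrt\theta)$. Then delete $\theta'-\theta$ middle steps by Observation~\ref{obs:delete}. Each of them has profit at most $\nu$. Hence $\gamma(\theta)\le\gamma(\theta')+O(1/\sqrt\theta)$.

For the converse, apply Theorem~\ref{thm:repeat} to an optimal flow with horizon $\theta$. Let $x^*$ be the static flow in the middle of the result. The average of the other $2L$ steps is also a static flow, so their total profit is at most $2L\nu$. The whole flow has profit at least $\nu\theta-O(1)$. Thus $x^*$ has profit at least $\nu-O(1/\theta)$.

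Write $x^*$ as a convex combination of vertices of the polytope of static flows. The non-optimal vertices have total weight $O(1/\theta)$, so there is an optimal static flow $x^\circ$ with $\|x^\circ-x^*\|=O(1/\theta)$. Inserting $\theta'-\theta$ steps $x^\circ$ between two middle steps gives an $O(1/\theta)$-flow. The Repair Lemma, used with an empty middle range, turns it into a flow over time and loses profit $O(1/\theta)$. Hence $\gamma(\theta')\le\gamma(\theta)+O(1/\sqrt\theta)$, and \eqref{eq:cauchy} follows.
\end{proof}

\section{Linear Systems as Two-Commodity Flows}\label{sec:encoding}

A \emph{system} $\Sigma$ has finitely many variables and constraints. A \emph{literal} is a variable $x$ or its complement $1-x$. A \emph{run of length $\theta$} assigns values $x(1),\dots,x(\theta)\in[0,1]$ to each variable so that all constraints hold. There are four kinds of constraints, in which $\lambda$ and $\lambda_m$ denote literals.
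\begin{itemize}
\item[(E)] $\sum_{m=1}^d\lambda_m(t-\delta_m)=b$ for $t=2,\dots,\theta$. Here $\delta_m\in\{0,1\}$ and $b\in\{0,\dots,d\}$, and literals may be repeated.
\item[(S)] $\lambda(1)=0$.
\item[(F)] $\lambda(\theta)=0$.
\item[(T)] $\sum_{j=t}^\theta(\lambda(j)-\frac12)\le0$ for $t=1,\dots,\theta$.
\end{itemize}

We use the following abbreviations freely. Every satisfiable rational linear equation in the values at $t$ and $t-1$ takes the form (E) after clearing denominators and replacing $-x$ by $(1-x)-1$. An inequality is written as an equation with a suitably scaled slack variable. Other bounded ranges of variables are obtained by scaling.

For $\theta\ge2$, an affine inequality $\varphi(x(1))\le0$ on the first step alone is expressed by $\varphi(x(t-1))\le C\chi(t-1)$ and $\chi(1)=0$. Here $C$ is a large constant and $\chi$ is a new variable, which we set to $1$ in all later steps when we construct a run. An inequality on the last step is expressed by $\varphi(x(t))\le C\chi(t)$ and $\chi(\theta)=0$.

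\subsection{The Network}

We define a two-commodity network $\N(\Sigma)$. \emph{Arcs have capacity $1$ and transit time $0$ unless stated otherwise.} An arc of larger capacity stands for parallel unit arcs. The value of a literal will be the amount of commodity~1 on a saturated arc.

\paragraph{Senders.}
Each variable $x$ has a \emph{sender}. Number the occurrences of $x$ in the constraints by $m=1,\dots,r$, where an occurrence in (T) counts twice. The sender has nodes $\mathit{in}$ and $\mathit{out}$, arcs $(s_2^+,\mathit{in})$ and $(\mathit{out},s_2^-)$, and for $\sigma=0,1$ a path
\[
 \mathit{in},\ v_{1\sigma},\ v'_{1\sigma},\ v_{2\sigma},\ v'_{2\sigma},\ \dots,\ v_{r\sigma},\ v'_{r\sigma},\ \mathit{out},
\]
called \emph{rail $\sigma$}. For each $m$ there are further nodes $p_m,q_m,o_{m0},o_{m1}$ and arcs
\[
 (s_1^+,p_m),\quad(s_2^+,q_m),\qquad\text{and}\qquad (p_m,v_{m\sigma}),\quad(v'_{m\sigma},o_{m\sigma}),\quad(q_m,o_{m\sigma})\quad\text{for }\sigma=0,1.
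\]
One arc, called a \emph{link}, leaves each $o_{m\sigma}$. It represents the literal $x_\sigma$, where $x_1:=x$ and $x_0:=1-x$. Both links of an occurrence have transit time $1$ if the occurrence refers to step $t-1$, and $0$ otherwise. The link that represents the occurring literal ends at the receiver of the constraint. The other link ends at a node of its own, which has an arc to each sink.

\paragraph{Receivers.}
Each constraint has one node, its \emph{receiver}, with the following additional arcs.
\begin{itemize}
\item[(E)] Each of the two sources is joined to the receiver by a \emph{padding arc} of capacity $d$ and transit time~$1$. The receiver has an arc of capacity $d+b$ to $s_1^-$ and an arc of capacity $2d-b$ to $s_2^-$.
\item[(S)] Here the link used is the one for $1-\lambda$, not the one for $\lambda$. A new node is entered by an arc from $s_2^+$ and by an arc of transit time $1$ from $s_1^+$. It is joined to the receiver by a \emph{free link}. The receiver has an arc to each sink.
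\item[(F)] The receiver has an arc to $s_2^-$ and an arc of transit time $1$ to $s_1^-$.
\item[(T)] The receiver gets two links for $\lambda$. It has an arc to $s_1^-$ and an arc of capacity $2$ to $s_2^-$.
\end{itemize}

The network is elementary. Call the links, free links, padding arcs and arcs $(\mathit{out},s_2^-)$ the \emph{cut arcs}. Every path from a source to a sink contains exactly one cut arc. Hence the value of a flow is its total load on the cut arcs, which is at most
\[
 \cut(\theta):=\sum_{a\text{ cut arc}}u(a)\,(\theta-\tau(a)).
\]
The \emph{loss} of a flow is $\cut(\theta)$ minus its value. It equals $\sum_t\eps_t$, where $\eps_t\ge0$ is the unused capacity in step $t$ of the cut arcs $a$ with $t+\tau(a)\le\theta$.

\subsection{From Runs to Flows and Back}

\begin{lemma}\label{lem:complete}
Suppose an assignment of length $\theta$ satisfies the constraints (E), (F) and (T). Then there is a flow over time $f$ whose loss is the sum of the values $\lambda(1)$ over the constraints (S). It stores flow only at receivers of constraints (T) whose literal exceeds $\frac12$ in some step. If there are no constraints (T), then for $1<t<\theta$ the vector $f_t$ is a fixed function of the values at $t-1$, $t$ and $t+1$.
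\end{lemma}

\begin{proof}
In step $t$, send $1-x_\sigma(t)$ units of commodity~2 from $s_2^+$ along rail $\sigma$ to $s_2^-$. For each occurrence $m$, send $x_\sigma(t)$ units of commodity~1 along $s_1^+,p_m,v_{m\sigma},v'_{m\sigma},o_{m\sigma}$ and $1-x_\sigma(t)$ units of commodity~2 along $s_2^+,q_m,o_{m\sigma}$. Both then enter the link. In step $\theta$ we omit the occurrences whose links have transit time $1$. Since $x_0+x_1=1$, all capacities are respected. Saturate the padding arcs in steps $1,\dots,\theta-1$.

In steps $t\ge2$, a receiver of (E) gets $d+b$ units of commodity~1 and $2d-b$ units of commodity~2. In step $1$ it gets at most $d$ units of each. So it can forward everything at once.

For (S), in steps $t\ge2$ send $\lambda(t)$ units of commodity~1 and $1-\lambda(t)$ units of commodity~2 through the free link. The receiver then gets one unit of each commodity. In step $1$ send only the $1-\lambda(1)$ units of commodity~2. This leaves capacity $\lambda(1)$ unused, and all other cut arcs are saturated.

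A receiver of (F) forwards everything at once, which is possible because $\lambda(\theta)=0$. A receiver of (T) forwards as much as it can in each step. Its final stock is $\max\{0,\max_t\sum_{j\ge t}(2\lambda(j)-1)\}=0$.
\end{proof}

\begin{obs}\label{obs:merge}
The maximum single-commodity flow over time from both sources to both sinks has value $\cut(\theta)$.
\end{obs}

Indeed, we can use the sender flows above for any assignment, saturate the padding arcs, and feed the free links from $s_2^+$. Every receiver has enough capacity of transit time zero towards the two sinks.

For the converse direction, let $f$ be any flow over time in $\N(\Sigma)$. For each variable $x$, let $x(t)\in[0,1]$ be the amount of commodity~2 that enters the first arc of rail $0$ in step $t$.

\begin{lemma}\label{lem:sound}
If $f$ has loss $\eps$, then these values have the following properties.
\begin{enumerate}[label=(\alph*)]
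\item For each constraint (E) and each interval $J\subseteq\{2,\dots,\theta\}$, the sum over $t\in J$ of the left-hand side differs from $b|J|$ by $O(\eps)$.
\item The constraints (S), (F) and (T) are violated by at most $O(\eps)$.
\item If $f$ is without storage, then for each constraint (E) the absolute violations in all steps sum to $O(\eps)$. Moreover, $\lambda(t)\le\frac12+O(\eps)$ for each constraint (T) and each $t$.
\end{enumerate}
In particular, a flow with loss zero yields a run.
\end{lemma}

\begin{proof}
We write $\approx$ and $\lesssim$ for relations that hold up to $O(\eps)$. Arcs that leave $s_i^+$ or enter $s_i^-$ carry only commodity $i$, because stocks are nonnegative and vanish at the end.

\emph{Stocks in a sender.} During steps $1,\dots,t$ at most $(2r+1)t$ units enter a sender. If $t<\theta$, at least $(2r+1)t-\eps$ units leave it through its cut arcs. So its total stock is at most $\eps$ after every step. Summed over any interval of steps, each commodity is therefore conserved at each node of the sender up to $\eps$.

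\emph{Links.} Fix an occurrence $m$ and an interval of $N$ steps in which its links can be entered. All amounts in this paragraph and the next are summed over this interval. Commodity~2 enters the rails only through $\mathit{in}$, in amount at most $N$, and $\approx N$ units of it leave through $\mathit{out}$. So the amount that leaves the rails elsewhere is $\approx0$. Thus every arc of rail $\sigma$ carries $\approx Y_\sigma$ units of commodity~2, where $Y_0=\sum_tx(t)$ and $Y_1:=N-Y_0$.

Let $X_\sigma$ be the amount of commodity~1 on the link leaving $o_{m\sigma}$. It has to come through the arc $(v_{m\sigma},v'_{m\sigma})$, so $X_\sigma\lesssim N-Y_\sigma$. The two links together carry $\approx2N$ units, of which $\lesssim N$ belong to commodity~2. Hence $N\lesssim X_0+X_1$. The two upper bounds sum to $N$, so both are tight:
\begin{equation}\label{eq:link}
 X_\sigma\approx N-Y_\sigma=\sum_tx_\sigma(t).
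\end{equation}

\emph{Constraints (E).} Let $t\ge1$. In steps $t+1,\dots,\theta$ the receiver gets at least $3d(\theta-t)-\eps$ units and can forward at most $3d(\theta-t)$ units. Its final stock is zero, so its stock after step $t$ is at most $\eps$. During $J$ it gets $\approx3d|J|$ units, so both its outgoing arcs are saturated up to $O(\eps)$. It therefore gets $\approx(d+b)|J|$ units of commodity~1. Of these, $\approx d|J|$ arrive on the padding arc. Now \eqref{eq:link} gives (a).

\emph{Constraints (S), (F) and (T).} By the same argument, a receiver of (S) has stock at most $\eps$ after step $1$. In that step the free link carries no commodity~1, so the receiver gets $\approx1+\lambda(1)$ units of commodity~2. It forwards at most one unit, so $\lambda(1)\lesssim0$. A receiver of (F) cannot get commodity~1 in step $\theta$, so $\lambda(\theta)\approx0$. A receiver of (T) gets $\approx2\sum_{j\ge t}\lambda(j)$ units of commodity~1 in steps $t,\dots,\theta$. It can forward at most $\theta-t+1$ of them. This proves (b).

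\emph{No storage.} If all stocks vanish, the only errors above come from unused capacity of cut arcs in the steps considered. For a single step $t$, the error in \eqref{eq:link} is then $O(\eps_t)$, and the error in (a) is $O(\eps_{t-1}+\eps_t)$. Summing over $t$ gives the first part of (c). The second part holds because a receiver of (T) can now get at most one unit of commodity~1 per step.
\end{proof}

\section{Analysis of the Two-Commodity Networks}

\subsection{Proof of Theorem~\ref{thm:tight}}

For part (a), consider the system with variables $q$ and $r$, the constraints
\[
 r(t)=r(t-1),\qquad q(t)\ge q(t-1)-r(t),\qquad q(t)+r(t)\ge\tfrac12,
\]
the constraints (S) $r(1)=0$ and $1-q(1)=0$, and the constraint (T) for $q$. Informally, a loss of $\rho$ buys the rate $r=\rho$. While $q$ descends at this rate, a stock of order $1/\rho$ builds up. It takes order $1/\rho^2$ steps to remove that stock.

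Let $\theta\ge4$ and $m:=\lfloor\sqrt\theta\rfloor$. We show that the minimum loss is $\Theta(1/m)$.

For the upper bound, put $r(t):=1/m$ and $q(t):=\max\{1-(t-1)/m,\ \frac12-1/m\}$. Then
\[
 \sum_{t=1}^\theta\bigl(q(t)-\tfrac12\bigr)\le\frac m2-\frac{\theta-m}{m}\le0 .
\]
Since $q$ is nonincreasing, this implies (T). Only the constraint $r(1)=0$ is violated, so Lemma~\ref{lem:complete} gives a flow with loss $1/m$.

For the lower bound, take any flow and let $\eps$ be its loss. We apply Lemma~\ref{lem:sound}. Summing the first constraint over $\{2,\dots,t\}$ gives $r(t)=O(\eps)$ for all $t$. Next sum the second constraint over $\{2,\dots,t\}$, and use the third in the single step $t$. For some $\eta=O(\eps)$ and all $t$ we obtain
\[
 q(t)\ge1-\eta t,\qquad q(t)\ge\tfrac12-\eta,\qquad\sum_{j=1}^\theta\bigl(q(j)-\tfrac12\bigr)\le\eta .
\]
Either $\eta>1/(4m)$, or $q(t)\ge\frac34$ for all $t\le m$. In the second case $m/4-\eta\theta\le\eta$. In both cases $\eps=\Omega(1/\sqrt\theta)$.

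Thus $\Val(\theta)=\cut(\theta)-\Theta(1/\sqrt\theta)$. As $\cut$ is affine, Theorem~\ref{thm:value} shows that $\cut(\theta)=\nu\theta-\gamma$.

Now take an $L$-repeated flow with $\theta\ge2L+2$. The system has no constraint (F), so the network satisfies the assumption of Section~\ref{sec:prelim}. By Observation~\ref{obs:delete} we can delete middle steps until the horizon is $2L+2$, and this does not increase the loss. So the flow has loss $\Omega(1/\sqrt L)$. A maximum flow has loss at most $2/\sqrt\theta$. For $\theta\ge KL$ with $K$ large, the difference is $\Omega(1/\sqrt L)$. This proves (a).

For part (b), consider the system
\[
 x(t)+x(t-1)=1,\qquad x(1)=0,\qquad x(\theta)=0 .
\]
For odd $\theta$ it has a run, so $\Val^0(\theta)=\cut(\theta)$ by Lemma~\ref{lem:complete}. In particular $\nu$ is the slope of $\cut$.

Take a flow without storage and with loss $\eps$. By Lemma~\ref{lem:sound}, $x(t)$ is within $O(\eps)$ of $0$ for all odd $t$ and within $O(\eps)$ of $1$ for all even $t$. Also $x(\theta)=O(\eps)$. So $\eps=\Omega(1)$ if $\theta$ is even, and also if $f_t=f_{t+1}$ for some $t$. This proves (b).\qed

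\subsection{Simulating a Counter Machine}

A two-counter machine has one halting instruction and otherwise instructions of two types: ``increment counter $c$ and go to $q'$'', and ``if $c=0$ go to $q'$, else decrement $c$ and go to $q''$''. It starts with both counters zero. Whether it halts is undecidable~\cite{Min}. We may assume that the first instruction is not the halting instruction and that the counters are emptied before halting.

We describe the computation by a vector. It has a flag $p_q$ for each instruction $q$, two more coordinates $w_q,z_q$ for each test instruction $q$, and the two counters. In one step all coordinates are updated at once, as follows.
\begin{itemize}
\item For a test $q$ of counter $c$, the new $w_q$ is $p_q$ and the new $z_q$ is $(p_q-c)^+$.
\item The new $p_{q'}$ is the sum of $p_q$ over all increments that go to $q'$, of $z_q$ over all tests whose zero branch goes to $q'$, and of $w_q-z_q$ over all tests whose other branch goes to $q'$.
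\item The new $c$ is $c$, plus $p_q$ for each increment $q$ of $c$, minus $w_q-z_q$ for each test $q$ of $c$.
\end{itemize}
We start from the unit vector $e_1$ that belongs to the flag of the first instruction. An increment then takes one step and a test takes two, and all coordinates stay nonnegative. So the update has the form $x\mapsto(Wx)^+$ for an integer matrix $W$.

Divide $W$ by a positive integer to get a matrix $G$ in which every column has $\ell_1$-norm at most $\frac14$. Define
\[
 \hat x(1):=e_1,\qquad\hat x(t):=(G\hat x(t-1))^+ .
\]
Scaling $W$ only multiplies the vector in each step by a positive number. Let $h$ now denote the index of the halting flag. If the machine halts, then $\hat x_h(t)>0$ for exactly one $t$, and $\hat x$ vanishes afterwards. Otherwise $\hat x_h(t)=0$ and $\hat x(t)\ne0$ for all $t$. In both cases $\|\hat x(t)\|_1\le\frac14\|\hat x(t-1)\|_1$.

Let $\Sigma_0$ be the following system. It has vectors $x(t)$ with entries in $[0,1]$, vectors $y(t)$ with entries in $[0,2]$, and a scalar $\rho(t)\in[0,1]$:
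\begin{gather*}
 x(t)\ge Gx(t-1),\qquad y(t-1)\le\one+G^\top y(t),\qquad\rho(t)=\rho(t-1)-\one^\top x(t),\\
 x(1)=e_1,\qquad\rho(1)=y_1(1)-1 .
\end{gather*}
Let $\Sigma_1$ be $\Sigma_0$ together with the condition $y(\theta)\le\one$ on the last step. The system $\Sigma_0$ has no constraints (F) or (T), so it makes sense to speak of its infinite runs.

\begin{lemma}\label{lem:machine}
\begin{enumerate}[label=(\alph*)]
\item For every $\theta$, the system $\Sigma_1$ has a run with $x=\hat x$ in which $y(t)$ and $\rho(t)$ vanish whenever $\hat x(t)=0$.
\item Every run of $\Sigma_1$ of length $\theta\ge2$ has $x=\hat x$. So does every infinite run of $\Sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For arbitrary sequences $x$ and $y$, expanding the products shows that
\begin{multline}\label{eq:gap}
 \sum_{t=1}^\theta\one^\top x(t)-y(1)^\top x(1)
 =\sum_{t=1}^{\theta-1}x(t)^\top\bigl(\one+G^\top y(t+1)-y(t)\bigr)\\
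 +\sum_{t=2}^\theta y(t)^\top\bigl(x(t)-Gx(t-1)\bigr)+x(\theta)^\top\bigl(\one-y(\theta)\bigr).
\end{multline}
If the entries of $y$ lie in $[0,2]$, then those of $\one+G^\top y$ lie in $[\frac12,\frac32]$.

For (a), put $x:=\hat x$ and $y(\theta+1):=0$. Going backwards in time, let $y_j(t):=1+(G^\top y(t+1))_j$ if $\hat x_j(t)>0$, and $y_j(t):=0$ otherwise. Put $\rho(t):=\sum_{t<t'\le\theta}\one^\top\hat x(t')\in[0,1]$. Every term on the right of~\eqref{eq:gap} vanishes, which gives $\rho(1)=y_1(1)-1$. The other constraints are clear.

For (b), note that in a run the left side of~\eqref{eq:gap} equals $-\rho(\theta)\le0$. In a run of $\Sigma_1$, every product of coordinates on the right is nonnegative, so all of them vanish. In an infinite run of $\Sigma_0$, the products in the two sums are nonnegative. The last term tends to zero as $\theta\to\infty$, because $\rho\ge0$ implies $\sum_t\one^\top x(t)<\infty$. So the products in the two sums vanish in this case too.

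Now fix $t\ge2$ and a coordinate $j$. If $y_j(t)>0$, then $x_j(t)=(Gx(t-1))_j$. If $y_j(t)=0$, then the factor multiplying $x_j(t)$ in the first sum or in the last term is at least $\frac12$, so $x_j(t)=0$. Since $x_j(t)$ is at least each of these two numbers, it equals their maximum. By induction, $x=\hat x$.
\end{proof}

\subsection{Final Steps of the Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We use $\N(\Sigma_1)$. By Lemma~\ref{lem:machine}(a) and Lemma~\ref{lem:complete}, there is a flow without storage and with loss zero for every $\theta$. So in both models the maximum flows are exactly the flows with loss zero.

Suppose that the machine halts, and let $\hat x(t)=0$ for all $t\ge T$. In the run of Lemma~\ref{lem:machine}(a), all variables, including the auxiliary ones, are constant for $T<t<\theta$. By Lemma~\ref{lem:complete} the corresponding flow is $(T+2)$-repeated.

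Suppose that the machine does not halt, and let $f$ be a maximum flow with $\theta\ge2$. By Lemmas~\ref{lem:sound} and~\ref{lem:machine}(b), the vector $\hat x(t)$ appears in fixed coordinates of $f_t$. The vectors $\hat x(t)$ have strictly decreasing norms, so the $f_t$ are pairwise distinct.

Finally, suppose that the least $L$ had a computable bound $L'$. We could then decide halting by testing, with linear programming, whether some maximum flow with horizon $2L'+2$ is $L'$-repeated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\Sigma_2$ be $\Sigma_0$ together with the constraint $x_h(t)=0$. We claim that
\begin{equation}\label{eq:claim}
 \Sigma_2\text{ has runs of arbitrarily large length}\iff\text{the machine does not halt}.
\end{equation}
If the machine does not halt, Lemma~\ref{lem:machine}(a) gives runs of all lengths. Conversely, initial segments of runs of $\Sigma_2$ are runs. So arbitrarily long runs yield an infinite run by compactness, and Lemma~\ref{lem:machine}(b) shows that $\hat x_h$ is always zero. We show for each question that the answer is yes if and only if the machine does not halt.

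(a) Use $\N(\Sigma_2)$. By Observation~\ref{obs:merge}, the question is whether there is a flow with loss zero for every $\theta$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, this holds in either model if and only if $\Sigma_2$ has runs of all lengths. Now apply~\eqref{eq:claim}.

(b) Add to $\Sigma_0$ a variable $\omega$ with the constraints $x_h(t)\le\omega(t-1)$ and $\omega(\theta)=0$. Setting $\omega(t)=1$ for $t<\theta$ shows that there are runs of all lengths. So in both models the maximum value is $\cut(\theta)$ for every $\theta$.

If the machine does not halt, there are runs with $\omega=0$ throughout. In the corresponding flow, everything that leaves a cut arc reaches a sink in the same step. It thus delivers $\cut(\theta')$ units by every step $\theta'$, so it is an earliest arrival flow.

Conversely, an earliest arrival flow has loss zero and hence yields a run. To deliver $\cut(\theta')$ units by step $\theta'$, it must deliver by then everything that has left a cut arc. But by~\eqref{eq:link}, $\omega(\theta')$ units of commodity~1 reach the receiver of (F) in step $\theta'$, and they need one more step. So $\omega=0$ throughout, and we obtain a run of $\Sigma_2$. If this is possible for every $\theta$, the machine does not halt by~\eqref{eq:claim}.

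(c) Add to $\Sigma_0$ a variable $q$ with $2q(t)=1+x_h(t)-x_h(t-1)$, and the constraint (T) for $q$. When constructing runs we put $q(1)=\frac12$. If the machine does not halt, there are runs of all lengths with $q=\frac12$ throughout. Then $\Val^0(\theta)=\Val(\theta)=\cut(\theta)$ for all $\theta$ by Lemma~\ref{lem:complete}.

Suppose that the machine halts, and let $\theta$ be so large that $\hat x_h(\theta)=0$. For $x=\hat x$ the sums in (T) telescope and are nonpositive, so $\Val(\theta)=\cut(\theta)$. By Lemma~\ref{lem:sound}(c), a flow without storage and with loss zero would give a run with $q\le\frac12$ throughout. Then $x_h(t)\le x_h(t-1)$ and $x_h(1)=0$, so this would be a run of $\Sigma_2$. By~\eqref{eq:claim} there is no such run for large $\theta$. Hence $\Val^0(\theta)<\Val(\theta)$ for large $\theta$.
\end{proof}

\end{document}
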